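\documentclass[11pt,a4paper]{article}
\usepackage[textwidth=6.7in,textheight=24.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ps}{\mathcal{P}}
\newcommand{\Fs}{\mathcal{F}}
\newcommand{\Rs}{\mathcal{R}}
\newcommand{\As}{\mathcal{A}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\var}{Var}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}
\title{Shape-preserving wavelet estimation of densities with zeros:\\ the critical smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The nearest-neighbour wavelet estimator of $\sqrt f$ was designed to avoid negative estimates where a density $f$ is small, yet its theory assumes that $f$ is bounded away from zero. This paper asks what happens when $f$ may vanish. Suppose only that $\sqrt f$ is compactly supported in $\R^d$ and has Besov smoothness $s$. The estimator is shown to attain the minimax Hellinger rate if and only if $s<s_d$, where $s_d$ is infinite for $d\le2$, and equals $\frac{5d-4}{2d-4}$ for $3\le d\le8$, $\frac{5d-16}{2d-8}$ for $8\le d\le16$, and $\frac{2d}{d-4}$ for $d\ge16$. Beyond $s_d$, the exact exponent of its risk is obtained. The classical wavelet estimator, clipped at zero and renormalised, attains the minimax rate if and only if $s<5/2$, in every dimension. Estimating the square root therefore enlarges the range of optimality exactly when $d\le19$.
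\end{abstract}

\section{Introduction}\label{sec:intro}

A wavelet estimator of a density $f$ exploits smoothness through a kernel which changes sign \citep{Hardle98}, so it can be negative where observations are scarce. One may discard the negative part and renormalise. Alternatively, following \cite{Penev97} and \cite{Pinheiro97}, one may estimate $g=\sqrt f$ and square the result. \cite{AGP18} gave an explicit version of the second approach in any dimension $d$: each observation is weighted by the square root of the volume of its nearest-neighbour ball. For densities of Sobolev smoothness $s$ on a convex support, and bounded above and below there, they state the risk bound $n^{-2s/(2s+d)}+n^{-2/d}$. This is optimal when $d\le2$ or $s\le d/(d-2)$. \cite{AGP22} tune the estimator by a Hellinger criterion, under the same assumptions on $f$.

These assumptions leave out the situation for which the estimator was made. Where $f$ is bounded below, any uniformly consistent estimator is eventually positive. It is natural, then, to ask whether the nearest-neighbour construction works when $f$ has zeros, and whether it does better there than clipping. We use the Hellinger distance, which is the $L_2$-distance between square roots and is sensitive to regions of low density.

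When $\sqrt f$ has smoothness $s$ and compact support, the minimax rate for squared Hellinger loss is $n^{-2s/(2s+d)}$. It is attained by procedures based on robust tests \citep{Birge86,Birge06}; see \cite{Sart24} for unbounded supports. Less is known about simple explicit estimators. \cite{BMM15} bound the Hellinger risk of univariate kernel estimators with non-negative kernels in terms of the modulus of continuity of $\sqrt f$, which covers $s\le1$. For nearest-neighbour statistics, the closest result is that of \cite{Jiao18}. They show that the Kozachenko--Leonenko entropy estimator is minimax up to logarithmic factors over H\"older densities of smoothness at most $2$, with no lower bound on $f$. Analyses at higher smoothness, such as \cite{Berrett19}, require the derivatives of $f$ to be small where $f$ is small. The value $2$ is a real barrier: up to smoothness $2$ a non-negative function is automatically flat near its zeros, and beyond it this fails \citep{Glaeser63,Ray17}.

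This paper treats all $s$ and $d$, with no upper bound, lower bound or flatness condition on $f$. For both estimators it finds the exact range of $s$ in which the minimax rate is attained, with no logarithmic loss. To our knowledge, neither range was known. The main device is that the nearest-neighbour sums have a variance bounded uniformly over all densities. An information inequality then makes their mean a Lipschitz function of $\sqrt f$, and the study of the bias reduces to polynomials.

Section \ref{sec:def} defines the estimators. Section \ref{sec:sums} studies the nearest-neighbour sums, and Section \ref{sec:risk} the risk of the shape-preserving estimator. Section \ref{sec:class} compares it with the classical estimator, and Section \ref{sec:ccl} concludes. All proofs are in the Appendix.

\section{Definition of the estimators}\label{sec:def}

\subsection{Motivation}

The following heuristic explains the exponents; it is not used in the proofs. Let $g(x)=x_1^2$ near the hyperplane $x_1=0$. Nearest-neighbour balls centred on the hyperplane have radius of order $\rho=n^{-1/(d+4)}$. The density is far from constant on them, so the weights misrepresent $g$ by about $\rho^2$ on a strip of width $\rho$. Outside the strip, the error decays like $n^{-2/d}|x_1|^{-8/d}$.

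Now project this error on wavelets of scale $h\gg\rho$. For $d<8$ the tail is integrable, and a mass $\rho^3$ is spread over a width $h$, at a squared cost $\rho^6/h$. For $8<d<16$ the tail is only square-integrable, and the cost comes from $|x_1|\approx h$. For $d>16$ it comes from $|x_1|\approx1$. We shall prove that no density behaves essentially worse than this one.

\subsection{Definition}

Let $\varphi$ be a father wavelet on $\R^d$, and put
\[K(x,y)=\sum_{z\in\Z^d}\varphi(x-z)\varphi(y-z),\qquad K_J(x,y)=2^{Jd}K(2^Jx,2^Jy).\]
The integral operator $K_J$ is the orthogonal projection on the span of the functions $\varphi(2^J\cdot-z)$. Fix $k\ge1$. Given a sample $X_1,\dots,X_n$ with $n>k$, let $R_i$ be the distance from $X_i$ to its $k$th nearest neighbour. Let $c_0$ be the volume of the unit ball and $c_*=\sqrt{c_0}\,\Gamma(k)/\Gamma(k+1/2)$. Up to a shift of the index $J$, the estimator of \cite{AGP18} is
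\begin{equation}\label{eq:sp}
\hat g_J(x)=\frac{c_*}{\sqrt n}\sum_{i=1}^nK_J(x,X_i)R_i^{d/2},\qquad \hat f_J=\frac{\hat g_J^2}{\|\hat g_J\|_2^2}.
\end{equation}
Write $u_\pm=\max(\pm u,0)$. The classical estimator and its clipped version are
\begin{equation}\label{eq:cl}
f^\circ_J(x)=\frac1n\sum_{i=1}^nK_J(x,X_i),\qquad \tilde f_J=\frac{(f^\circ_J)_+}{\int(f^\circ_J)_+}.
\end{equation}
The Hellinger distance is $H(f_1,f_2)=\|\sqrt{f_1}-\sqrt{f_2}\|_2$. By the triangle inequality, every non-zero $u\in L_2$ satisfies
\begin{equation}\label{eq:norm}
H(u^2/\|u\|_2^2,f)\le2\|u-g\|_2 .
\end{equation}

For $s>0$, let $m=\max(2,\lfloor s\rfloor)$, $\Delta_tg=g(\cdot+t)-g$ and $[g]_s=\sup_{t\ne0}|t|^{-s}\|\Delta_t^{m+1}g\|_{L_2(\R^d)}$. Define
\[\Fs^s(L)=\big\{f:\ f\text{ is a density vanishing outside }[0,1]^d,\ [\sqrt f]_s\le L\big\}.\]
Thus $\sqrt f$ lies in a ball of the Besov space $B^s_{2,\infty}(\R^d)$, which contains the Sobolev space of order $s$. Unlike in \cite{AGP18}, smoothness is measured on all of $\R^d$, including the edge of the support. The maximal risks are
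\[\hat\Rs_n(J)=\sup_{f\in\Fs^s(L)}\E H^2(\hat f_J,f),\qquad \tilde\Rs_n(J)=\sup_{f\in\Fs^s(L)}\E H^2(\tilde f_J,f).\]
We always take $L\ge L_0(s,d)$, a constant specified in the Appendix (for small $L$ the class is empty). An estimator is called \emph{rate-optimal} if its maximal risk is $O(n^{-2s/(2s+d)})$ for some deterministic sequence $J=J_n$.

\section{Properties of the nearest-neighbour sums}\label{sec:sums}

The following assumptions are in force throughout.

\begin{assumption}\label{ass:f}
The $X_i$ are independent, with a common density $f=g^2$, $g\ge0$, which vanishes outside $[0,1]^d$.
\end{assumption}

\begin{assumption}\label{ass:wav}
The function $\varphi$ is continuous and compactly supported, with orthonormal integer translates, and $\int K(x,y)p(y)\diff y=p(x)$ for all polynomials $p$ of degree at most $\max(4,m)$.
\end{assumption}

Tensor products of Daubechies wavelets of high enough order qualify. Choose $r_\varphi\ge1$ such that $K(x,y)=0$ for $|x-y|>r_\varphi$, and write
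\[h=r_\varphi2^{-J},\qquad N=nh^d .\]
Only levels $J$ with $h\le1$ are considered. Constants implied by $\lesssim$ and $\asymp$ may depend on $d,k,\varphi,s,L$ and on fixed exponents, but not on $n$, $J$ or $f$. The closed ball of centre $x$ and radius $r$ is $B(x,r)$, and $B_r=B(0,r)$.

Let $\pi(v)=e^{-v}\sum_{j<k}v^j/j!$. For $G$ locally square-integrable and $0<r_0\le\infty$, define
\[T_{r_0}G(x)=c_*G(x)^2\int_0^{r_0}\pi\Big(\int_{B(x,r)}G^2\Big)\diff(r^{d/2}).\]
This is the expected weight per unit volume at $x$, for a Poisson process of intensity $G^2$ with radii truncated at $r_0$. The constant $c_*$ is such that $T_\infty G=G$ when $G$ is a positive constant. Put $\bar g=n^{-1/2}T_h(\sqrt n\,g)$.

\begin{proposition}\label{prop:var}
For every density $f$ as in Assumption \ref{ass:f}, $\ \E\|\hat g_J-K_J\bar g\|_2^2\lesssim1/N$.
\end{proposition}
\begin{proof}See Appendix.\end{proof}

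Everything thus depends on how far the non-linear map $T$ is from the identity. By scaling, it is enough to study $T_1$.

\begin{proposition}\label{prop:lip}
For all non-negative $G,G'\in L_2(B_2)$, $\ \int_{B_1}|T_1G-T_1G'|\lesssim\|G-G'\|_{L_2(B_2)}$.
\end{proposition}
\begin{proof}See Appendix.\end{proof}

Let $\Ps$ be the space of polynomials of degree at most $m$. For $p\in\Ps$, set
\[|p|_j=\sum_{|\nu|=j}|\partial^\nu p(0)|,\qquad\|p\|=\sum_{j=0}^m|p|_j,\qquad\kappa(p)=\frac{|p|_1^2}{\|p\|^2}+\sum_{j=2}^m\frac{|p|_j}{\|p\|}\in[0,1],\]
with $\kappa(0)=0$. The number $\kappa(p)$ measures the curvature of $p^2$ relative to its size. Define
\[\theta_d=\max\Big(0,\frac{d-2}{d+4},\frac{d-4}{d}\Big).\]

\begin{proposition}\label{prop:local}
Let $\theta_d<\theta\le1$. For all non-negative $G\in L_2(B_2)$ and all $p\in\Ps$,
\[\int_{B_1}|T_1G-G|\lesssim1+\|G-p\|_{L_2(B_2)}+\|p\|^\theta\kappa(p).\]
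\end{proposition}
\begin{proof}See Appendix.\end{proof}

\section{Hellinger risk of the shape-preserving estimator}\label{sec:risk}

\subsection{Consistency for every density}

Taking $p$ constant in Proposition \ref{prop:local} already removes all regularity conditions from the consistency of \eqref{eq:sp}.

\begin{theorem}\label{thm:univ}
For every density $f$ as in Assumption \ref{ass:f},
\[\E\|\hat g_J-g\|_2^2\lesssim\sup_{|t|\le h}\|\Delta_tg\|_2^2+\frac1{nh^d}.\]
In particular, $\E H^2(\hat f_J,f)\to0$ whenever $J\to\infty$ and $2^{Jd}/n\to0$.
\end{theorem}
\begin{proof}See Appendix.\end{proof}

\subsection{Uniform rates and the critical smoothness}

For higher smoothness, the last term of Proposition \ref{prop:local} must be summed over locations. Write $g_{x,h}(y)=g(x+hy)$. Let $p_{x,h}$ be the $L_2(B_2)$-projection of $g_{x,h}$ on $\Ps$, and $\eta_{x,h}=\|g_{x,h}-p_{x,h}\|_{L_2(B_2)}$. The next result is an averaged substitute for flatness, valid for all $s$. It relies on $g\ge0$.

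\begin{proposition}\label{prop:sum}
Let $0<\theta\le1$, $b\ge1$ and $0<\tau<\min(4b,1+4\theta)$. For $f\in\Fs^s(L)$ and $0<h\le1$,
\[\int\eta_{x,h}^2\diff x\lesssim h^{2s}\qquad\text{and}\qquad\int\|p_{x,h}\|^{2\theta}\kappa(p_{x,h})^{2b}\diff x\lesssim h^{\min(2\theta s,\tau)}.\]
\end{proposition}
\begin{proof}See Appendix.\end{proof}

\begin{theorem}\label{thm:upper}
Let $\theta_d<\theta\le1$ and $0<\tau<\min(4,1+4\theta)$. Then
\[\sup_{f\in\Fs^s(L)}\E\|\hat g_J-g\|_2^2\lesssim h^{2s}+\frac1{nh^d}+\frac{h^\tau}{(nh^d)^{1-\theta}}.\]
\end{theorem}
\begin{proof}See Appendix.\end{proof}

The exponents in this bound cannot be improved. Put $\tau_d=\min(4,1+4\theta_d)$ and $s_d=\tau_d/(2\theta_d)$, so that $s_d=\infty$ for $d\le2$. For $d\ge3$, the value of $s_d$ and a further exponent $\gamma$ are given by
\[\renewcommand{\arraystretch}{2.1}
\begin{array}{c|ccc}
&3\le d\le8&8\le d\le16&d\ge16\\\hline
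s_d&\dfrac{5d-4}{2d-4}&\dfrac{5d-16}{2d-8}&\dfrac{2d}{d-4}\\
\gamma&\dfrac{12s}{(d+4)(2s+1)}&\dfrac{8s}{2sd+16-d}&\dfrac4d
\end{array}\]

\begin{theorem}\label{thm:main}
For each fixed $k$, the estimator $\hat f_J$ is rate-optimal over $\Fs^s(L)$ if and only if $s<s_d$. More precisely:
\begin{enumerate}
\item[(i)] if $s<s_d$ and $2^J\asymp n^{1/(2s+d)}$, then $\hat\Rs_n(J)\lesssim n^{-2s/(2s+d)}$;
\item[(ii)] if $s=s_d$, then $n^{2s/(2s+d)}\inf_J\hat\Rs_n(J)\to\infty$;
\item[(iii)] if $s\ge s_d$, then $n^{-\gamma}\lesssim\inf_J\hat\Rs_n(J)\lesssim n^{-\gamma+\epsilon}$ for every $\epsilon>0$ and all large $n$. Here $\gamma\le2s/(2s+d)$, with equality only at $s=s_d$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix.\end{proof}

On the line and in the plane, zeros cost nothing at any smoothness. In dimensions $3$, $4$ and $5$, the critical values are $11/2$, $4$ and $7/2$. A remainder of order $n^{-2/d}$ would stop at $3$, $2$ and $5/3$. Since $s_d>2$ always, the case $s=2$ is covered in every dimension.

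Knowledge of $s$ can be dispensed with. Given $M$ density estimators, the two-fold procedure of \citet[Theorem 1 and Section 2.5]{BMM15} has squared Hellinger risk at most a constant times the smallest of their risks at sample size $n/2$, plus $O(\log(2M)/n)$. Applied to the $O(\log n)$ estimators $\hat f_J$ with $2^{Jd}\le n$, it attains the rate in (i) for all the $s<s_d$ that the wavelet allows.

\section{Comparison with the classical estimator}\label{sec:class}

The simulations of \cite{AGP18} found little difference in integrated squared error between the shape-preserving and classical estimators. In Hellinger distance the two can be separated.

\begin{theorem}\label{thm:class}
In every dimension, $\tilde f_J$ is rate-optimal over $\Fs^s(L)$ if and only if $s<5/2$. For $s>5/2$ and large $n$,
\[\inf_J\tilde\Rs_n(J)\gtrsim n^{-(10s+15)/(10s+15+8d)}.\]
\end{theorem}
\begin{proof}See Appendix.\end{proof}

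The failure does not come from negative values. The projection carries positive mass onto a zero of $f$, and clipping cannot remove it. Since $s_d>5/2$ exactly when $d<20$, we obtain the following.

\begin{corollary}
If $d\le19$, then for $5/2\le s<s_d$ the shape-preserving estimator is rate-optimal and the clipped classical estimator is not. The two ranges of optimality coincide for $d=20$, and that of the classical estimator is the larger for $d\ge21$.
\end{corollary}

\section{Conclusions and future work}\label{sec:ccl}

The nearest-neighbour wavelet estimator needs neither an upper nor a lower bound on the density. Below dimension $16$, its worst-case bias comes from quadratic zeros of $\sqrt f$ along a hypersurface, and in dimensions one and two even these are harmless. In all dimensions of practical interest, it is rate-optimal on a strictly larger scale of classes than the clipped classical estimator.

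Two questions remain. The factor $n^\epsilon$ in Theorem \ref{thm:main}(iii) has not been identified, although (ii) shows that it cannot always be replaced by a constant. Also, the lower bounds concern a single deterministic resolution level. Thresholding or a locally chosen resolution might change either critical value.

\appendix
\section{Appendix}

\subsection*{Preliminaries}

Let $\As_hu(x)=\int_{B_1}|u(x+hy)|\diff y$. As $|K_J(x,y)|\lesssim h^{-d}1\{|x-y|\le h\}$, we have $|K_Ju|\lesssim\As_hu$. A change of variables gives
\begin{equation}\label{eq:scale}
\bar g(x+hy)=N^{-1/2}\,T_1(\sqrt N g_{x,h})(y).
\end{equation}
We use freely that all norms on $\Ps$ are equivalent, and the following two facts.

\smallskip
\textbf{P1.} There is a finite set $E$ of unit vectors such that $|p|_j\lesssim\sum_{e\in E}|\partial_e^jp(0)|$ for all $p\in\Ps$ and $1\le j\le m$. Indeed, the functionals $p\mapsto\partial_e^jp(0)$ span the dual of the space of forms of degree $j$.

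\textbf{P2.} There is $\kappa_0>0$ such that, if $\kappa(p)\le\kappa_0$ and $y\in B_1$, then $|p(y)|\asymp\|p\|$, $|p(y+\cdot)|_1^2\lesssim\kappa(p)\|p\|^2$, and $|p(y+\cdot)|_j\lesssim\kappa(p)\|p\|$ for $j\ge2$. This follows from Taylor's formula.
\smallskip

The first lemma rests on the cone argument of \cite{Stone77}. Its use in variance bounds is standard \citep{Evans08,Biau15}.

\begin{lemma}\label{lem:cone}
Let $\xi$ be a finite subset of a ball of radius $2r_0$. For $x\in\xi$, let $r_j(x)$ be the minimum of $r_0$ and the distance from $x$ to its $j$th nearest neighbour in $\xi$ (infinite if there is none). Let $\Psi$ take values in a Hilbert space, and $S(\xi)=\sum_{x\in\xi}\Psi(x)r_k(x)^{d/2}$. Then
\[\sum_{x\in\xi}r_k(x)^d\lesssim r_0^d\qquad\text{and}\qquad\sum_{y\in\xi}\|S(\xi)-S(\xi\setminus\{y\})\|^2\lesssim r_0^d\sup\|\Psi\|^2 .\]
\end{lemma}
\begin{proof}
Fix $y\in\R^d$, and cover $\R^d\setminus\{y\}$ by $O(1)$ cones with apex $y$ and angular diameter less than $60^\circ$. Among $j+1$ points of one cone, the farthest from $y$ is strictly closer to the other $j$ than to $y$. So $y$ lies in $O(j)$ of the balls $B(x,r_j(x))$. Integrating over $y$ gives $\sum_xr_j(x)^d\lesssim r_0^d$ for $j=k,k+1$.

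Deleting $y\in\xi$ removes its own term. It alters the term of $x$ only if $|x-y|\le r_k(x)<r_{k+1}(x)$, and the new radius is then $r_{k+1}(x)$. Each deletion thus alters $O(1)$ terms, and each term is altered by at most $k$ deletions. The Cauchy--Schwarz inequality concludes.
\end{proof}

\begin{lemma}\label{lem:poly}
Let $q\ne0$ be a real univariate polynomial of degree at most $m$, with $|q|\le A$ on $[-1,1]$. Let $\delta(t)$ be the minimum of $1/4$ and the distance from $t$ to the complex roots of $q$. Then, on $[-1,1]$:
\begin{enumerate}
\item[(a)] $\delta^j|q^{(j)}|\lesssim|q|$ for all $j$;
\item[(b)] $|q|\le CA\delta^2+q^*$, where $C=C(m)$, $q^*\ge0$ and $\int_{-1}^1q^*\lesssim\int_{-3/2}^{3/2}q_-$;
\item[(c)] $\int_{-1}^1\psi(\delta(t))\diff t\lesssim\int_0^1\psi$ for every non-increasing $\psi\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), $q^{(j)}/q$ is a sum of products of $j$ factors $(t-z)^{-1}$, with $z$ a root. For (c), either $\delta(t)=1/4$, or $1/4>\delta(t)\ge|t-\operatorname{Re}z|$ for one of at most $m$ roots $z$.

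Part (b) is trivial where $\delta(t)=1/4$. Otherwise, let $z$ be a nearest root and $\zeta=\operatorname{Re}z$. Expanding $q(z)=0$ about $t$ and taking real parts gives $q(t)+q'(t)(\zeta-t)=O(A\delta^2)$. Hence
\[q(2\zeta-t)=q(t)+2q'(t)(\zeta-t)+O(A\delta^2)=-q(t)+O(A\delta^2).\]
So $|q(t)|\le CA\delta^2+q_-(t)+q_-(2\zeta-t)$. Here $|2\zeta-t|\le3/2$, and $\zeta$ takes at most $m$ values.
\end{proof}

We apply this lemma to $q(t)=p(y+te)$, with $e\in E$, $y\perp e$ and $|y|\le1$. The segments $|t|\le1$ cover $B_1$, and the segments $|t|\le3/2$ lie in $B_2$. Lines on which $q\equiv0$ contribute nothing below.

\subsection*{Proof of Proposition \ref{prop:lip}}

Let $P_G$ be the law of a Poisson process $\xi$ on $B_2$ with intensity $G^2$. Take $S$ as in Lemma \ref{lem:cone}, with $r_0=1$ and $\Psi$ real, $|\Psi|\le1_{B_1}$. We use Mecke's formula, $\E\sum_{y\in\xi}U(y,\xi)=\int\E U(y,\xi\cup\{y\})G(y)^2\diff y$, and the Poincar\'e inequality, $\var S\le\int\E(S(\xi\cup\{y\})-S(\xi))^2G(y)^2\diff y$ \citep[Chapters 4 and 18]{Last17}. With Lemma \ref{lem:cone}, they give
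\[c_*\E_GS=\int\Psi\,T_1G,\qquad\var_GS\le\E_G\sum_{y\in\xi}(S(\xi)-S(\xi\setminus\{y\}))^2\le C,\]
where $C$ depends only on $d$ and $k$.

We now use the classical Hellinger form of the Cram\'er--Rao argument; see \cite{Derumigny23} for an account. The affinity of $P_G$ and $P_{G'}$ is $\exp(-\|G-G'\|_2^2/2)$, so $H^2:=\int(\sqrt{\diff P_G}-\sqrt{\diff P_{G'}})^2\le\|G-G'\|_2^2$. Let $\Delta$ be the difference of the two means of $S$, and $\mu$ their average. By Cauchy--Schwarz,
\[\Delta^2=\Big(\int(S-\mu)(\diff P_G-\diff P_{G'})\Big)^2\le2H^2\big(\E_G(S-\mu)^2+\E_{G'}(S-\mu)^2\big)\le H^2(4C+\Delta^2).\]
Thus $|\Delta|\le\sqrt{8C}\,\|G-G'\|_2$ when $\|G-G'\|_2^2\le1/2$. Subdividing the segment from $G$ to $G'$ removes this restriction. Finally, take the supremum over $\Psi$. \qed

\subsection*{Proof of Proposition \ref{prop:var}}

The Efron--Stein inequality, applied to each coordinate in the Hilbert space, bounds $\E\|S-\E S\|^2$ by $\E\sum_i\|S(\xi)-S(\xi\setminus\{X_i\})\|^2$ when $\xi$ is the sample. Use Lemma \ref{lem:cone} with $r_0=\sqrt d$ and $\Psi(y)=K_J(\cdot,y)$, for which $\|\Psi\|_2^2\lesssim h^{-d}$. This gives $\E\|\hat g_J-\E\hat g_J\|_2^2\lesssim1/N$.

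Let $\hat g'$ be $\hat g_J$ with $R_i$ replaced by $\min(R_i,h)$. A ball of radius $h$ contains $O(1)$ observations with $R_i>h$. Therefore $\|\hat g_J-\hat g'\|_2^2\lesssim N^{-1}\sum_iR_i^d\lesssim1/N$.

Let $\pi_n(\omega)$ be the probability that a Binomial$(n-1,\omega)$ variable is less than $k$. Conditioning on $X_i$ shows that $\E\hat g'=K_Jg_n^{h}$ and $\E\hat g_J=K_Jg_n^{\sqrt d}$, where
\begin{equation}\label{eq:mean}
g_n^{r_0}(x)=c_*\sqrt n\,f(x)\int_0^{r_0}\pi_n\Big(\int_{B(x,r)}f\Big)\diff(r^{d/2}).
\end{equation}
If $n\omega\le n^{1/4}$, the binomial and Poisson$(n\omega)$ probabilities of each $j<k$ have ratio $1+O(n^{-1}+\omega+n\omega^2)$. Otherwise, both are $O(1/n)$. Hence
\begin{equation}\label{eq:pois}
|\pi_n(\omega)-\pi(n\omega)|\lesssim n^{-1/2}\pi(n\omega)+n^{-1},
\end{equation}
and so $|g_n^h-\bar g|\lesssim n^{-1/2}(\bar g+h^{d/2}f)$. By \eqref{eq:scale} and Proposition \ref{prop:lip} with $G'=0$, $\As_h\bar g(x)\lesssim\|g_{x,h}\|_{L_2(B_2)}$, whence $\|\As_h\bar g\|_2\lesssim1$. Also $\|\As_hf\|_2\lesssim h^{-d/2}$, because $\int f=1$. Thus $\|K_J(g_n^h-\bar g)\|_2^2\lesssim1/n\le1/N$. \qed

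\subsection*{Proof of Proposition \ref{prop:local}}

As $G\ge0$, both $|G-|p||$ and $p_-$ are at most $|G-p|$. Also $T_1p=T_1|p|$. By Proposition \ref{prop:lip}, it suffices to prove that
\begin{equation}\label{eq:polybias}
\int_{B_1}\big|T_1p-|p|\big|\lesssim1+\int_{B_2}p_-+\|p\|^\theta\kappa(p).
\end{equation}

\textbf{A pointwise bound.} Fix $x$ with $a=|p(x)|>0$, and put $P(y)=p(x+a^{-2/d}y)/p(x)$ and $W(u)=\int_{B_u}P^2$. The substitution $r=a^{-2/d}u$ gives
\begin{equation}\label{eq:W}
T_\infty p(x)-a=c_*a\int_0^\infty\big[\pi(W(u))-\pi(c_0u^d)\big]\diff(u^{d/2}).
\end{equation}
Since $P(0)=1$, equivalence of norms gives $W(u)\gtrsim u^d$ for all $u>0$. Moreover $\pi(v)+|\pi'(v)|\lesssim e^{-v/2}$. It follows that $T_\infty p(x)\lesssim a$ and $0\le T_\infty p(x)-T_1p(x)\lesssim a\int_a^\infty e^{-cv^2}\diff v\lesssim1$.

Let $\Theta=|P|_1^2+\sum_{j\ge2}|P|_j$. The linear term of $P^2$ integrates to zero over $B_u$. So $|W(u)-c_0u^d|\lesssim\Theta\,(1+u)^{d+2m}$ when $\Theta\le1$. Inserting this in \eqref{eq:W}, we find in all cases
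\[\big|T_1p(x)-a\big|\lesssim1+a\min(1,\Theta),\qquad\text{where }|P|_j=a^{-1-2j/d}\,|p(x+\cdot)|_j .\]

\textbf{Integration.} If $\|p\|\le1$, then \eqref{eq:polybias} is immediate. If $\|p\|>1$ and $\kappa(p)\le\kappa_0$, P2 gives $a\Theta\lesssim\|p\|^{1-4/d}\kappa(p)\le\|p\|^\theta\kappa(p)$.

Let now $\kappa(p)>\kappa_0$. By P1, $\min(1,\Theta)\lesssim\sum_{e\in E}\min(1,\Theta_e)$, where $\Theta_e$ is formed from the derivatives in direction $e$ alone. Let $q$ be the restriction of $p$ to a line in that direction. Put $\nu=(1-\theta)d/2$, which lies in $[0,2]$ because $\theta>(d-4)/d$. By Lemma \ref{lem:poly}(a),
\[\min(1,\Theta_e)\lesssim\min(1,v^2)\le\min(1,v^\nu),\qquad v=|q|^{-2/d}/\delta .\]
By Lemma \ref{lem:poly}(b), at each point either $|q|\le2q^*$ or $|q|\lesssim\|p\|\delta^2$. As $|q|v^\nu=|q|^\theta\delta^{-\nu}$, this yields
\[|q|\min(1,\Theta_e)\lesssim q^*+\|p\|^\theta\delta^{2\theta-\nu}.\]
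The condition $\theta>(d-2)/(d+4)$ says precisely that $2\theta-\nu>-1$. By Lemma \ref{lem:poly}(c), the integral over the segment is $\lesssim\int_{-3/2}^{3/2}q_-+\|p\|^\theta$. Integrating over the lines proves \eqref{eq:polybias}. \qed

\subsection*{Proof of Proposition \ref{prop:sum}}

Let $\Pi$ be the $L_2(B_2)$-projection on $\Ps$. For $\zeta\in\R^d$, Taylor's formula gives
\[\|(I-\Pi)e^{ih\langle\zeta,\cdot\rangle}\|_{L_2(B_2)}^2\lesssim\min(1,|h\zeta|)^{2m+2}\lesssim\int_{B_1}|e^{ih\langle\zeta,t\rangle}-1|^{2m+2}\diff t .\]
By Plancherel's theorem in $x$, $\int\eta_{x,h}^2\diff x\lesssim\int_{B_1}\|\Delta_{ht}^{m+1}g\|_2^2\diff t\lesssim h^{2s}$. Since $\eta_{x,h}$ vanishes for $x$ outside a fixed bounded set, H\"older's inequality also gives $\int\eta_{x,h}^{2\theta}\diff x\lesssim h^{2\theta s}$.

The second bound is proved by an iteration over scales, in the manner of \cite{Campanato64}. Write $\Phi(p)=\|p\|^{2\theta}\kappa(p)^{2b}$, in any number of variables.

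\textbf{Step 1: perturbation.} We have
\begin{equation}\label{eq:pert}
\Phi(p+p')\lesssim\Phi(p)+\|p'\|^{2\theta}.
\end{equation}
This is clear if $\|p'\|\ge\|p\|/2$. Otherwise $\|p+p'\|\asymp\|p\|$ and $\kappa(p+p')\lesssim\kappa(p)+\|p'\|/\|p\|$, and \eqref{eq:pert} follows from $b\ge\theta$.

\textbf{Step 2: contraction.} Fix $\tau<\tau'<\min(4b,1+4\theta)$. We claim that, for $0<\lambda\le1/2$,
\begin{equation}\label{eq:contr}
\int_{B_1}\Phi(p(y+\lambda\cdot))\diff y\le C\lambda^{\tau'}\Phi(p)+C_\lambda\|p_-\|_{L_2(B_2)}^{2\theta},
\end{equation}
with $C$ independent of $\lambda$. By homogeneity, let $\|p\|=1$. If $\kappa(p)\le\kappa_0$, P2 bounds the integrand by $C\lambda^{4b}\Phi(p)$. So assume $\kappa(p)>\kappa_0$, which gives $\Phi(p)\asymp1$, and put $\omega=\sup_{B_2}p_-$.

If $\omega^{2\theta}\ge\lambda^{\tau'}$, then $\|p_-\|_{L_2(B_2)}\ge c_\lambda>0$, because $p$ has bounded gradient on $B_2$. The left side of \eqref{eq:contr} is bounded, so the claim holds. If $\omega^{2\theta}<\lambda^{\tau'}$, then \eqref{eq:pert} lets us replace $p$ by $p+\omega$. It remains to bound the left side by $C\lambda^{\tau'}$ when $p\ge0$ on $B_2$ and $\|p\|\le2$.

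For any non-zero $P\in\Ps$,
\[\Phi(P)^{1/(2b)}=\|P\|^{\theta/b-2}|P|_1^2+\|P\|^{\theta/b-1}\sum_{j\ge2}|P|_j .\]
Both powers of $\|P\|$ are non-positive, and the restriction $P_e(t)=P(te)$ satisfies $\|P_e\|\lesssim\|P\|$. By P1, therefore, $\Phi(P)\lesssim\sum_{e\in E}\Phi(P_e)$, and we may work on lines.

Let $q$ be the restriction of $p$ to a line. Lemma \ref{lem:poly}(b) gives $0\le q\lesssim\delta^2$ on $[-1,1]$. For $|t|\le1$, the interval $[t-\lambda,t+\lambda]\cap[-1,1]$ has length at least $\lambda$, and $\delta$ is $1$-Lipschitz. Hence $\|q(t+\lambda\cdot)\|\lesssim(\delta(t)+\lambda)^2$. By Lemma \ref{lem:poly}(a) and $\kappa\le1$, $\kappa(q(t+\lambda\cdot))\lesssim\lambda^2/(\delta(t)+\lambda)^2$. Lemma \ref{lem:poly}(c) now gives
\[\int_{-1}^1\Phi(q(t+\lambda\cdot))\diff t\lesssim\lambda^{4b}\int_0^1(t+\lambda)^{4\theta-4b}\diff t\lesssim\lambda^{\tau'},\]
which proves \eqref{eq:contr}.

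\textbf{Step 3: iteration.} For $y\in B_1$, we have $y+\lambda B_2\subset B_2$ and
\[p_{x+hy,\lambda h}-p_{x,h}(y+\lambda\cdot)=\Pi\big[(g_{x,h}-p_{x,h})(y+\lambda\cdot)\big].\]
This polynomial has norm at most $C_\lambda\eta_{x,h}$. Also $\|(p_{x,h})_-\|_{L_2(B_2)}\le\eta_{x,h}$, because $g\ge0$. Put $F(h)=\int\Phi(p_{x,h})\diff x$. By \eqref{eq:pert} and \eqref{eq:contr},
\[F(\lambda h)=c_0^{-1}\int\!\!\int_{B_1}\Phi(p_{x+hy,\lambda h})\diff y\diff x\le C\lambda^{\tau'}F(h)+C_\lambda h^{2\theta s}.\]
Fix $\lambda$ with $C\lambda^{\tau'}\le\lambda^\tau/2$. Then $F_1(h)=F(h)/h^{\min(2\theta s,\tau)}$ satisfies $F_1(\lambda h)\le F_1(h)/2+C$. Moreover $F\lesssim1$ on $(0,1]$, by $\|g\|_2=1$ and H\"older's inequality. So $F_1$ is bounded on $[\lambda,1]$, hence on $(0,1]$. \qed

\subsection*{Proof of Theorems \ref{thm:univ} and \ref{thm:upper}}

Apply Proposition \ref{prop:local} to $\sqrt Ng_{x,h}$ and $\sqrt Np$. By \eqref{eq:scale}, for every $p\in\Ps$,
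\begin{equation}\label{eq:key}
|K_J(\bar g-g)(x)|\lesssim N^{-1/2}+\|g_{x,h}-p\|_{L_2(B_2)}+N^{(\theta-1)/2}\|p\|^\theta\kappa(p).
\end{equation}
The left side vanishes outside a fixed bounded set.

For Theorem \ref{thm:univ}, take $p$ equal to the constant $g(x)$. Then $\kappa(p)=0$, and $|K_Jg(x)-g(x)|\lesssim\|g_{x,h}-p\|_{L_2(B_2)}$. The integral in $x$ of the square of this norm is $\int_{B_2}\|\Delta_{hy}g\|_2^2\diff y\lesssim\sup_{|t|\le h}\|\Delta_tg\|_2^2$. Proposition \ref{prop:var} gives the bound. Consistency follows from \eqref{eq:norm} and the continuity of translations in $L_2$.

For Theorem \ref{thm:upper}, take $p=p_{x,h}$. As $K_J$ reproduces polynomials, $\int_{B_1}|(K_Jg-g)(x+hy)|^2\diff y\lesssim\eta_{x,h}^2$, so $\|K_Jg-g\|_2^2\lesssim h^{2s}$. Propositions \ref{prop:var} and \ref{prop:sum}, with $b=1$, give
\[\E\|\hat g_J-g\|_2^2\lesssim N^{-1}+h^{2s}+N^{\theta-1}(h^{2\theta s}+h^\tau).\]
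Finally, $N^{\theta-1}h^{2\theta s}\le N^{-1}+h^{2s}$. \qed

\subsection*{Test densities for the lower bounds}

Call $[0,\frac12]\times[0,1]^{d-1}$ the left half of the unit cube. Fix a smooth $g_0\ge0$ with $\|g_0\|_2=1$, supported in the interior of the right half, and equal to a positive constant on a neighbourhood of a closed cube $Q_0$. Set $L_0=[g_0]_s+1$. A function $v\ge0$ supported in the left half is \emph{admissible} if $\|v\|_2\le1/2$ and $[v]_s\le1$. It defines a \emph{test density} in $\Fs^s(L)$ through
\[g=(1-\|v\|_2^2)^{1/2}g_0+v .\]
Fix also a smooth $0\le v_0\le1$, supported in the left half and equal to $1$ on a dyadic cube $Q_1$. Below, $a_0>0$ is a small constant.

\begin{lemma}\label{lem:basic}
Let $\Rs_n$ be $\hat\Rs_n$ or $\tilde\Rs_n$. If $\Rs_n(J_n)\to0$ along a subsequence, then $h\to0$ and eventually $1/N\lesssim\Rs_n(J_n)$ along it.
\end{lemma}
\begin{proof}
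For fixed $J$, the restrictions to $Q_1$ of the functions $\varphi(2^J\cdot-z)$ and of their pairwise products span a finite-dimensional space. Choose a test density $f$ which is positive on $Q_1$ and whose restriction lies outside that space. Then $\hat f_J$ stays at a positive $L_1$-distance from $f$. Also, $\tilde f_J$ converges almost surely in $L_1$ to a multiple of $(K_Jf)_+$, which differs from $f$. So $h\to0$.

Next take $v=a_0\min(1,N^{-1/2})v_0$. For $x\in Q_1$ and small $h$, $n\int_{B(x,h)}f\le c_0a_0^2\le1/2$. Both estimators then vanish at $x$ with probability at least $1/2$. Hence $\Rs_n\gtrsim\min(1,1/N)$.
\end{proof}

The main example has quadratic zeros at $M$ different scales. Fix a smooth $u\ge0$ supported in $(-\frac12,\frac12)^d$, with $u(x)=x_1^2$ on $[-\frac14,\frac14]^d$. Choose $M$ disjoint dyadic cubes in the left half, of common side $\ell_0\asymp M^{-1/d}$. Split the $i$th cube into \emph{tiles} of side $\ell_i=2^{-i}\ell_0$. On a tile of centre $x^0$ and side $\ell$, set
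\[v_M(x)=a_0\sqrt M\,\ell^s\,u\big((x-x^0)/\ell\big),\]
and let $v_M=0$ elsewhere. Then $\|v_M\|_2\lesssim a_0$ and, since $0<s<m+1$,
\[\|\Delta_t^{m+1}v_M\|_2\lesssim a_0\sum_i\ell_i^s\min(1,|t|/\ell_i)^{m+1}\lesssim a_0|t|^s .\]
So $v_M$ is admissible, with $a_0$ independent of $M$. Note that $\sum_{\rm tiles}\ell^d\asymp1$. In coordinates centred at a tile,
\begin{equation}\label{eq:tile}
v_M(x)=\alpha x_1^2\quad\text{on }[-\ell/4,\ell/4]^d,\qquad\alpha=a_0\sqrt M\,\ell^{s-2}.
\end{equation}

\subsection*{Proof of Theorem \ref{thm:main}}

\textbf{Upper bounds.} If $s<s_d$, then $2\theta s<\min(4,1+4\theta)$ for $\theta$ slightly above $\theta_d$. Theorem \ref{thm:upper} with $\tau=2\theta s$, together with \eqref{eq:norm}, proves (i).

From now on, let $d\ge3$, $s\ge s_d$, $\theta=\theta_d$ and $\tau=\tau_d$. Put
\[\beta=N^{\theta-1}h^\tau=n^{\theta-1}h^{-\sigma},\qquad\sigma=d(1-\theta)-\tau .\]
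In the three ranges of $d$, $\sigma$ equals $1$, $16/d-1$ and $0$, and $\gamma=2s(1-\theta)/(2s+\sigma)$. The inequality $\gamma\le2s/(2s+d)$ is equivalent to $2\theta s\ge\tau$, and likewise for equality. As $\gamma$ is non-decreasing in $s$ and $s_d>2$, we also have $\gamma>4/(d+4)$.

Let the exponents in Theorem \ref{thm:upper} approach $\theta$ and $\tau$. For $N\ge1$ and every $\epsilon>0$, this gives
\begin{equation}\label{eq:eps}
\sup_{f\in\Fs^s(L)}\E\|\hat g_J-g\|_2^2\lesssim h^{2s}+N^{-1}+n^\epsilon\beta .
\end{equation}
At $h=h_*:=n^{-\gamma/(2s)}$, we have $h^{2s}=\beta=n^{-\gamma}\ge1/N$. Taking $h\asymp h_*$ proves the upper bound in (iii).

\textbf{Lower bounds.} Suppose that $\hat\Rs:=\hat\Rs_n(J_n)\le C_*n^{-\gamma}$ along a subsequence, and write $\hat g=\hat g_{J_n}$. By Lemma \ref{lem:basic}, $h\to0$ and $1/N\lesssim\hat\Rs$. All statements below hold for large $n$ in the subsequence. The symbols $O$ and $o$ may depend on $M$ and $C_*$, whereas $\lesssim$ does not.

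\textbf{Step 1: removing the normalisation.} Consider any test density, and let $H=H(\hat f_J,f)$. Then $\big\||\hat g|-\|\hat g\|_2\,g\big\|_2=\|\hat g\|_2H$. Restricting to $Q_0$ gives
\[\big|\|\hat g\|_2-1\big|\lesssim\|\hat g\|_2H+\|\hat g-g\|_{L_2(Q_0)},\]
and the same bound follows for $\||\hat g|-g\|_2$. By Proposition \ref{prop:var} and \eqref{eq:key} with constant $p$, $\E\|\hat g-g\|_{L_2(Q_0)}^2\lesssim1/N$. By Theorem \ref{thm:univ}, $\E\|\hat g\|_2^2\lesssim1$. The inequalities of Jensen and Cauchy--Schwarz now give
\begin{equation}\label{eq:transfer}
\big\|\E|\hat g|-g\big\|_2^2\lesssim\hat\Rs .
\end{equation}

\textbf{Step 2: $h$ cannot be large.} Suppose $h\ge h_*$. Choose a non-zero smooth $\chi$, supported in $(0,1)^d$ and orthogonal to every $\varphi(\cdot-z)$. These are finitely many conditions, and they imply $\int\chi=0$ because $K$ reproduces constants. Let $\phi=\sum_z\chi(2^J\cdot-z)$, summed over the dyadic cubes of side $2^{-J}$ in $Q_1$. Then $v=a_0v_0+a_0^2h^s\phi$ is admissible, $g\gtrsim1$ on $Q_1$, and $\|\phi\|_2\asymp1$. Moreover $\langle g,\phi\rangle\asymp h^s$ and $\langle\hat g,\phi\rangle=0$.

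Now $|\hat g|=\hat g+2\hat g_-$ and $\hat g_-\le(\hat g-g)^2/g$. By \eqref{eq:eps},
\[|\langle\E|\hat g|,\phi\rangle|\lesssim h^{2s}+n^{\epsilon}h_*^{2s}=o(h^s).\]
So $h^{2s}\lesssim\hat\Rs$ by \eqref{eq:transfer}. In all cases, therefore,
\begin{equation}\label{eq:hrange}
h\le A_*h_*\quad\text{and}\quad\beta\ge n^{-\gamma}/A_*,\qquad\text{where }A_*=\max\big(1,(CC_*)^{1/(2s)}\big).
\end{equation}
Thus \eqref{eq:eps} is $O(n^\epsilon\beta)$. Furthermore, $1/N=O(n^{-\gamma})$ and $\gamma>4/(d+4)$ show that $nh^{d+4}$ grows at least like a positive power of $n$.

\textbf{Step 3: the bias near a quadratic zero.} For $p(x)=x_1^2$, write $p(x)-T_\infty p(x)=D(x_1)$, an even function. Apply \eqref{eq:W} at $x_1=t>0$. There $P(y)=(1+\omega y_1)^2$ with $\omega=t^{-1-4/d}$, so
\[W(u)=c_0u^d+c'\omega^2u^{d+2}+c''\omega^4u^{d+4},\qquad c',c''>0 .\]
As $\pi'<0$ on $(0,\infty)$, we get $0\le D(t)\le t^2$, and $D(t)\asymp t^2\omega^2=t^{-8/d}$ for $t\ge1$.

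Take $v=v_M$ with $M$ fixed, and work in one tile with the coordinates of \eqref{eq:tile}. Put $\rho=(n\alpha^2)^{-1/(d+4)}$, so that $\rho=o(h)$. Let $g_n=g_n^{\sqrt d}$ and $x\in[-3\ell/16,3\ell/16]^d$. Radii above $\ell/16$ contribute an exponentially small amount both to \eqref{eq:mean} and to $T_\infty(\sqrt n\alpha p)(x)$. By \eqref{eq:pois} and scaling, uniformly in such $x$,
\[g(x)-g_n(x)=\alpha\rho^2D(x_1/\rho)+O(n^{-1/2}).\]
Let $w=\Lambda h$ if $d\le16$, where $\Lambda$ is a large constant, and $w=\ell/8$ if $d>16$. Put
\[I=\alpha\rho^2\int_0^wD(t/\rho)\diff t\asymp\alpha\rho^3\int_1^{w/\rho}t^{-8/d}\diff t\gtrsim\alpha\rho^3\max\big(1,(w/\rho)^{1-8/d}\big).\]
Substituting for $\rho$ gives $I^2/w\gtrsim\alpha^{2\theta}(nw^d)^{\theta-1}w^{1+4\theta}$, both for $d\le8$ and for $d\ge8$. With either choice of $w$, it follows that
\begin{equation}\label{eq:I}
\ell^{d-1}I^2/w\gtrsim M^\theta\ell^{d+2\theta s-\tau}\beta .
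\end{equation}

\textbf{Step 4: the bias survives projection and the absolute value.} Let $U=[-w,w]\times[-\ell/8,\ell/8]^{d-1}$ and $\phi=K_J1_U$. Then $\|\phi\|_2^2\lesssim w\ell^{d-1}$. The function $\phi-1_U$ is bounded, and vanishes outside the $h$-neighbourhood of $\partial U$. The integral of $\alpha\rho^2D(x_1/\rho)$ over that neighbourhood is at most $C(h/w+h/\ell)\ell^{d-1}I$, with $C$ independent of $\Lambda$. Its integral over $U$ is $2(\ell/4)^{d-1}I$. Also $n^{-1/2}w=o(I)$, by \eqref{eq:hrange} and \eqref{eq:I}. Since $K_J\phi=\phi$, fixing $\Lambda$ large enough gives
\[\langle g-\E\hat g,\phi\rangle=\langle g-g_n,\phi\rangle\gtrsim\ell^{d-1}I .\]

Where $\hat g<0$, we have $|\hat g-g|\ge\max(g,\hat g_-)$. Hence $\hat g_-\le|\hat g-g|^{10/9}g^{-1/9}$. The integral of $g^{-1/4}$ over the support of $\phi$ is $O(w^{1/2})$. H\"older's inequality therefore gives
\[\E|\langle\hat g_-,\phi\rangle|=O\big((n^\epsilon\beta)^{5/9}w^{2/9}\big)=O\big(n^\epsilon(\beta w)^{1/2}(\beta/w^5)^{1/18}\big).\]
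Here $\beta/w^5$ is $O((nh^{d+4})^{\theta-1})$ if $d\le16$, and $O(n^{-4/d})$ if $d>16$. In both cases it decays at least like a power of $n$. For small $\epsilon$, the last display is thus $o((\beta w)^{1/2})=o(I)$. We conclude that $\langle g-\E|\hat g|,\phi\rangle\gtrsim\ell^{d-1}I$.

\textbf{Step 5: summing over tiles.} The functions $\phi$ of different tiles have disjoint supports. Bessel's inequality, with \eqref{eq:transfer}, \eqref{eq:hrange} and \eqref{eq:I}, gives
\[C_*A_*\gtrsim M^\theta\sum_{\rm tiles}\ell^{d+2\theta s-\tau}.\]
With $M=1$, this bounds $C_*$ away from zero, which is the lower bound in (iii). If $s=s_d$, then $2\theta s=\tau$ and the right side is of order $M^\theta$. As $M$ is arbitrary and $\theta>0$, no finite $C_*$ is possible. This proves (ii). \qed

\subsection*{Proof of Theorem \ref{thm:class}}

\textbf{Upper bound.} Let $s<5/2$, so that $m=2$. Fix $x$, and put $G=\sqrt Ng_{x,h}$, $p=\sqrt Np_{x,h}$, $\eta=\sqrt N\eta_{x,h}$ and $Z(y)=Nf^\circ_J(x+hy)$. For $y\in B_1$,
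\[\E|Z(y)|+\var Z(y)\lesssim\int_{B_2}G^2\lesssim(\|p\|+\eta)^2 .\]
Since $K_J$ reproduces quartic polynomials, $|\E Z(y)-p(y)^2|\lesssim\int_{B_2}|G^2-p^2|\lesssim\eta(\|p\|+\eta)$.

The local risk $\E\int_{B_1}(\sqrt{Z_+}-G)^2$ is thus always $\lesssim\|p\|^2+\eta^2$. If $\eta<\|p\|$ and $\kappa(p)\le\kappa_0$, then P2 and the inequality $|\sqrt{Z_+}-|p||\le|Z-p^2|/|p|$ show that it is $\lesssim1+\eta^2$. In all cases, it is $\lesssim1+\eta^2+\|p\|^2\kappa(p)^4$. Divide by $N$, integrate over $x$ in a fixed bounded set, and apply Proposition \ref{prop:sum} with $\theta=1$, $b=2$ and $\tau=2s<5$. With \eqref{eq:norm}, this gives $\tilde\Rs_n(J)\lesssim N^{-1}+h^{2s}$, so $\tilde f_J$ is rate-optimal.

\textbf{Lower bound.} Let $s\ge5/2$. We have $\int(f_J^\circ)_+\le C_1:=\sup_y\int|K(x,y)|\diff x$, so $\E\tilde f_J\ge K_Jf/C_1$. As $(\sqrt a-\sqrt b)^2\ge a/2-b$,
\begin{equation}\label{eq:leak}
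\E H^2(\tilde f_J,f)\ge\int\Big(\frac{K_Jf}{2C_1}-f\Big)_+ .
\end{equation}
Reproduction of constants forces $K(0,0)=\sum_z\varphi(z)^2>0$. By continuity, $K\gtrsim1$ on $B_{r_1}\times B_{r_1}$ for some $0<r_1\le1/2$. Fix a non-zero smooth $0\le\chi_0\le1$ supported in $B_{r_1}$.

Fix a large $M$, and let $h$ be small depending on $M$. In each tile of $v_M$, with the coordinates of \eqref{eq:tile}, choose $\asymp(\ell/h)^{d-1}$ points $z$ of $2^{-J}\Z^d$ in $\{0\}\times[-\ell/8,\ell/8]^{d-1}$, at mutual distances at least $4h$. Add to $v_M$ the bumps $a\chi_0(2^J(\cdot-z))$, where $a=a_0h^{s-1/2}\ell^{1/2}$. The sum $v'$ of all the bumps satisfies $\|v'\|_2\lesssim a_0h^s$ and $\|\Delta_t^{m+1}v'\|_2\lesssim a_0h^s\min(1,|t|/h)^{m+1}$. So $v_M+v'$ is admissible. Put
\[\mu=\frac a{\alpha h^2}=M^{-1/2}(h/\ell)^{s-5/2}\le M^{-1/2}.\]

Let $|x-z|\le r_12^{-J}$. On $B(x,h)$, we have $f(y)=(\alpha y_1^2+a\chi_0(2^J(y-z)))^2$. The kernel reproduces $y_1^4$, and $K_J(x,\cdot)\gtrsim h^{-d}$ on the support of the bump. Hence
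\[K_Jf(x)\gtrsim\alpha ah^2=a^2/\mu .\]
If in addition $|x_1|\le c\mu^{1/4}h$, then $f(x)\le2c^4a^2/\mu+2a^2$. For $c$ small and $M$ large, the integrand in \eqref{eq:leak} is therefore $\gtrsim a^2/\mu$ on a set of volume $\gtrsim\mu^{1/4}h^d$ around each $z$. Summing, for every $n$,
\[\tilde\Rs_n(J)\gtrsim M^{3/8}h^{2s}\sum_{\rm tiles}\ell^d\,(\ell/h)^{\frac34(s-\frac52)} .\]

By Lemma \ref{lem:basic}, we need only consider sequences with $h\to0$ and $\tilde\Rs_n\gtrsim1/N$. For $s>5/2$, one fixed $M$ gives $\tilde\Rs_n\gtrsim h^{(10s+15)/8}+1/(nh^d)$. Minimising over $h$ yields the stated bound, which is of larger order than $n^{-2s/(2s+d)}$. For $s=5/2$, eventually
\[\tilde\Rs_n\gtrsim M^{3/8}h^5+\frac1{nh^d}\gtrsim M^{3d/(8(5+d))}\,n^{-5/(5+d)}.\]
As $M$ is arbitrary, $\tilde f_J$ is not rate-optimal. \qed

\end{document}
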